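# An $\Omega(\kappa)$ time–dissipation bound for periodic first-order methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a first-order method of fixed size with periodic coefficients can accelerate on smooth strongly convex functions only by rapidly contracting the volume of its state space. The method may store $m$ vectors, evaluate $k$ gradients per period, and use arbitrary real coefficients tuned to the condition number $\kappa$. Its rate $\rho$ per period must hold from every initial state. If one period on a quadratic multiplies volume by at least $e^{-\delta}$ per coordinate, then $1-\rho=O(m^2k^{7/2}\sqrt{\delta/\kappa})$. The dependence on $\delta$ and $\kappa$ is sharp for $1/\kappa\lesssim\delta\lesssim1$. For heavy ball with any real $k$-periodic schedule, and for splitting integrators of every order, we obtain $1-\rho=O(k^7/\kappa)$. We also prove that every accelerated family of fixed size has, as $\kappa\to\infty$, a gradient correction at least half as strong as Nesterov's, and that one half is sharp. For Runge–Kutta–Nyström schemes with nonnegative weights, the sign of one explicit number decides acceleration whenever that number is nonzero. Aperiodic and randomized schedules are not covered.

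## 1 Main results

Let $\mathcal F_{\mu,L}$ denote the $L$-smooth, $\mu$-strongly convex functions with minimizer $0$, and put $\kappa=L/\mu>1$. A *method of size $(m,k)$* acts on a state $Z\in(\mathbb R^d)^m$ by repeating the updates

$$Z\mapsto A_iZ-B_i\nabla f(R_iZ),\qquad i=1,\dots,k.$$

The real matrices $A_i,B_i,R_i$ have sizes $m\times m$, $m\times1$, $1\times m$ and may depend on $\mu,L$. On the objective $\lambda\|x\|^2/2$, one period is the matrix

$$M(\lambda)=(A_k-\lambda B_kR_k)\cdots(A_1-\lambda B_1R_1).$$

The method is *consistent* if $1$ is an eigenvalue of $M(0)$, as it must be if the method can rest at a nonzero minimizer. It has *rate* $\rho\in(0,1)$ if the state $Z_n$ after $n$ periods satisfies $\limsup_n\|Z_n\|^{1/n}\le\rho$ for every $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ and every $Z_0$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. If a consistent method of size $(m,k)$ has rate $\rho$, and $|\det M(\lambda)|\ge e^{-\delta}$ for $\mu\le\lambda\le L$, then*

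$$1-\rho\le Cm^2k^{7/2}\sqrt{\delta/\kappa}.\tag{1}$$

Reducing the error by a constant factor takes about $N=1/(1-\rho)$ periods. These dissipate at most $D=N\delta$ units of logarithmic volume per coordinate. For fixed size, (1) reads $ND=\Omega(\kappa)$. Lost volume is what must be recorded in order to run an optimizer backward [9]. On quadratics alone, Polyak's method has $N=O(\sqrt\kappa)$ and $D=O(1)$.

**Theorem 2.** *If a consistent method of size $(2,k)$ has rate $\rho$ and $\det M(\lambda)$ does not depend on $\lambda$, then*

$$1-\rho\le Ck^7/\kappa\tag{2}$$

*for an absolute constant $C$. In particular, (2) holds for heavy ball,*

$$x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}),$$

*with any $k$-periodic real $\eta_t,\beta_t$. If all $\eta_t\ne0$, it suffices to assume the rate for runs in $\mathbb R^3$ with $x_{-1}=x_0$.*

Theorem 2 covers every composition of the maps $x\mapsto x+ap$, $p\mapsto p-b\nabla f(x)$ and $p\mapsto\beta p$, with coefficients of either sign. These are the splitting integrators of symplectic optimization [10]. With a fixed number of stages, none improves on the order of gradient descent.

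The next theorem identifies what an accelerated method must contain.

**Theorem 3.** *Fix $m,k$ and $c>0$, and let $\mu_n\to0$. Consider consistent methods of size $(m,k)$ with rates $1-c\sqrt{\mu_n}$ on $\mathcal F_{\mu_n,1}$. The polynomials $\det(zI-M_n(\lambda))$ have bounded coefficients, and each of their limit points has a root*

$$z(\lambda)=\exp\big(\mathrm ia\sqrt\lambda-b\lambda+o(\lambda)\big)\quad(\lambda\downarrow0),\qquad a\ge c,\qquad \operatorname{Re}b\ge\frac{a^2}{4k}.\tag{3}$$

*For every $k$, a family of size $(2,k)$ attains $b=a^2/(4k)$.*

For real $b$, (3) is the response of $\ddot x+2b\nabla^2f(x)\dot x+a^2\nabla f(x)=0$. The Hessian term is the gradient correction to which Shi, Du, Jordan and Su [5] attribute the difference between Nesterov's method and heavy ball. Nesterov's method has $k=1$ and $b=a^2/2$, while heavy ball has $b=0$. Theorem 3 makes this term necessary for all methods of fixed size.

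**Corollary 1 (Order barrier).** *Fix an explicit Runge–Kutta, splitting, or zero-stable linear multistep integrator of order at least two. Apply it to $\ddot x+\gamma\dot x+\nabla f(x)=0$ with step $h$. Let $h,\gamma$ depend on $\mu,L$, with $h^2L=O(1)$ and $\gamma h\to0$ as $\kappa\to\infty$. Then any rate satisfies $1-\rho=o(\kappa^{-1/2})$.*

Finally, consider the Runge–Kutta–Nyström scheme

$$\begin{aligned}
y_i&=x+c_iv-\eta\sum_{j<i}a_{ij}g_j,& g_i&=\nabla f(y_i),\qquad 1\le i\le k,\\
x^+&=x+v-\eta\sum_iu_ig_i,& v^+&=\beta\Big(v-\eta\sum_iw_ig_i\Big).
\end{aligned}\tag{4}$$

The real tableau $(c_i,a_{ij},u_i,w_i)$ is fixed, with $w_i\ge0$ and $\sum_iw_i=1$. Put $U=\sum_iu_i$ and

$$\Gamma(s)=U-\frac12+s+\sum_iw_i\lfloor c_i-s\rfloor,\qquad \Gamma_*=\inf_{s\in\mathbb R}\Gamma(s).$$

**Theorem 4.** *If $\Gamma_*>0$, there are $\eta_0,c>0$, depending only on the tableau, such that (4) has rate $1-c\sqrt{\eta\mu}$ whenever $0<\eta\le\eta_0/L$ and $\beta=1-\sqrt{\eta\mu}$. This holds in every dimension. If $\Gamma_*<0$, then any rate satisfies $1-\rho=o(\kappa^{-1/2})$, however the real parameters $\eta,\beta$ are tuned.*

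For $k=u_1=1$, heavy ball is $c_1=0$, with $\Gamma_*=-1/2$. Nesterov's method is $c_1=1$, with $\Gamma_*=1/2$ and $\det M(\lambda)=\beta(1-\eta\lambda)$. Taking $\eta=\theta/L$ with $1/\kappa\le\theta\le\eta_0$ gives $\delta=O(\theta)$ and $1-\rho=c\sqrt{\theta/\kappa}$. Thus (1) is sharp in $\delta$ and $\kappa$.

Our starting point is the local estimate of [1], which refines Ma and Zhang [2] and limits the step mass that heavy ball can spend while it retains its momentum. Lemma 2 below is an analogue for arbitrary periodic methods. The bounds in [1, 2] allow aperiodic schedules but require $\eta_t\ge0$ and $0\le\beta_t<1$. They neither contain our results nor follow from them. Some dependence on $k$ in (2) is necessary: for $k$ a power of two and large $\kappa$, the silver schedule [7] has $1-\rho$ of order $k^{\log_2(1+\sqrt2)}/\kappa$. Randomized schedules behave differently [8].

The closest earlier result is that of Goujaud, Taylor and Dieuleveut [3], who treat heavy ball with constant parameters. We take from them the idea of cycles built on roots of unity; see [12] for related constructions in control theory. Particular discretizations of the heavy-ball equation are studied in [4], and the threshold one half occurs as a sufficient condition in [5]. We claim no novelty for the case $k=1$ of Theorem 4. Spectral lower bounds that use only quadratics appear in [13]. Acceleration by high-order integrators in [11] assumes additional smoothness.

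The proofs use complex curvatures. A short periodic orbit with a nearly real curvature is also an orbit on a genuine convex function. If volume is nearly preserved, the eigenvalues of $M(\lambda)$ stay near the unit circle, and they cannot travel far without creating such an orbit. A maximum principle then bounds the rate by the distance traveled.

## 2 Cycles from complex curvatures

Fix a consistent method of size $(m,k)$ and rate $\rho$, and write

$$\chi(z,\lambda)=\det(zI-M(\lambda)).$$

This polynomial is monic of degree $m$ in $z$. If the $k$ factors of $M$ are given separate curvatures, each enters through a term of rank at most one, so the determinant is affine in each. Hence $\chi$ has degree at most $k$ in $\lambda$. Consistency and the rate on quadratics give

$$\chi(1,0)=0,\qquad \chi(z,\lambda)\ne0\quad\text{for }|z|>\rho,\ \mu\le\lambda\le L.\tag{5}$$

Nonquadratic objectives exclude further zeros.

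**Lemma 1.** *Let $\omega^q=1$ with $q\ge1$, and let $\lambda\in\mathbb C\setminus\{\mu,L\}$ satisfy*

$$\left|\arg\frac{\lambda-\mu}{L-\lambda}\right|\le\frac{\pi}{kq+1}.\tag{6}$$

*Then $\chi(\omega,\lambda)\ne0$.*

*Proof.* Suppose $M(\lambda)Z=\omega Z$ with $0\ne Z\in\mathbb C^m$, and identify $\mathbb C$ with $\mathbb R^2$. Run the method from $Z$, answering each query $y$ by $\lambda y$. The run repeats after $q$ periods. Its queries, together with the origin, form a set of at most $kq+1$ points $y_j$. It suffices to find $f\in\mathcal F_{\mu,L}$ with $\nabla f(y_j)=\lambda y_j$, since this contradicts $\rho<1$.

Put

$$p_j=\frac{L-\lambda}{L-\mu}\,y_j,\qquad s_j=(\lambda-\mu)y_j=wp_j,\qquad w=(L-\mu)\frac{\lambda-\mu}{L-\lambda}.$$

The pairs $(p_j,s_j)$ are cyclically monotone, by Asplund's observation on planar rotations [14]. Here is the calculation. It is enough to consider closed chains of $\ell\le kq+1$ distinct points. Expand such a chain as $p_j=\sum_{\nu=0}^{\ell-1}\hat p_\nu e^{2\pi\mathrm i\nu j/\ell}$. Then

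$$\sum_j\langle s_j,p_j-p_{j+1}\rangle=\ell\sum_{\nu=1}^{\ell-1}|\hat p_\nu|^2\operatorname{Re}\big[\bar w(1-e^{2\pi\mathrm i\nu/\ell})\big].$$

The argument of $1-e^{2\pi\mathrm i\nu/\ell}$ has absolute value at most $\pi/2-\pi/\ell$, so every term is nonnegative by (6).

Rockafellar's theorem [15, Theorem 24.8] gives a closed proper convex $\varphi$ with $s_j\in\partial\varphi(p_j)$. Define

$$f(y)=\frac\mu2|y|^2+\min_p\Big\{\varphi(p)+\frac{L-\mu}2|y-p|^2\Big\}.$$

This function is $L$-smooth and $\mu$-strongly convex. Since $y_j=p_j+s_j/(L-\mu)$, we have $\nabla f(y_j)=\mu y_j+s_j=\lambda y_j$. In particular, its minimizer is $0$. $\square$

## 3 A square-root bound for eigenvalue motion

In this section and the next, regard $\chi$ as a polynomial in $z$ and

$$t=\frac{2\lambda-L-\mu}{L-\mu}.$$

Thus $[\mu,L]$ becomes $[-1,1]$, and the quotient in (6) becomes $(1+t)/(1-t)$. Set

$$I=\Big[-1+\frac1{4k^2},\ 1-\frac1{4k^2}\Big].$$

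If $t$ is within $1/(8k^3q)$ of $I$, then $|\arg(1\pm t)|\le\pi/(4kq)$. Lemma 1 therefore implies

$$\operatorname{dist}(t,I)>\frac1{8k^3q}\qquad\text{whenever }\omega^q=1\text{ and }\chi(\omega,t)=0.\tag{7}$$

On the real interval $I$, label the roots of $\chi(\cdot,t)$ by continuous functions $z_1(t),\dots,z_m(t)$.

**Lemma 2 (Eigenvalue motion).** *If $|\det M|\ge e^{-\delta}$ on $I$, then every set $z_j(I)$ has diameter at most*

$$\Theta=C_0mk^{5/2}\sqrt\delta,$$

*where $C_0\ge16$ is an absolute constant.*

*Proof.* Suppose $z_j(I)$ has diameter $a>\Theta$. Since $a\le2$,

$$\delta\le\frac{2a}{C_0^2mk}\le\frac a{128mk}.\tag{8}$$

All roots have modulus less than one, so each has modulus at least $e^{-\delta}\ge1-\delta$. Radial projection onto the unit circle moves the path $z_j$ by at most $\delta$. The projected path therefore covers an arc of length $a/2$.

We next locate the singularities of the inverse function. Let $\chi_1$ be the product of the distinct irreducible factors of $\chi$ that involve $t$. The resultant of $\chi_1$ and $\partial_t\chi_1$ with respect to $t$ is a nonzero polynomial in $z$ of degree at most $(2k-1)m$. Let $S$ consist of its zeros and those of $\chi(\cdot,1)\chi(\cdot,-1)$. Then $|S|\le3km$, and $S$ contains every root that is independent of $t$. Outside $S$, the polynomial $\chi_1(z,\cdot)$ has full degree and simple roots. On any disk avoiding $S$, the solutions of $\chi(z,t)=0$ are thus holomorphic functions $t(z)$ that omit the values $1$ and $-1$.

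Take $q=\lceil60km/a\rceil\le62km/a$. The arc contains at least $4km$ of the $q$th roots of unity. The open disks of radius $2/q$ around them are disjoint, so one of these disks avoids $S$. Call its center $\omega$. There is $t_*\in I$ such that $z_*=z_j(t_*)$ satisfies

$$|z_*-\omega|\le\delta\le\frac1{2q},$$

where the last inequality follows from (8).

Consider the branch with $t(z_*)=t_*$ on the disk $|z-z_*|<1/q$. It omits $\pm1$ and has modulus at most one at the center. By Schottky's theorem, it is bounded by an absolute constant on $|z-z_*|\le3/(4q)$. Cauchy's estimate then gives

$$|t(\omega)-t_*|\le C_1q\delta$$

with $C_1$ absolute. Comparison with (7) yields $8C_1k^3q^2\delta>1$. Hence

$$a\le\frac{62km}q\le62\sqrt{8C_1}\,mk^{5/2}\sqrt\delta.$$

This is a contradiction once $C_0\ge62\sqrt{8C_1}$. $\square$

## 4 From eigenvalue motion to convergence rates

If $\kappa<9k^2$, then (2) is trivial, and (1) follows from $1-\rho\le\min\{1,\delta\}\le\sqrt\delta$. Assume henceforth that $\kappa\ge9k^2$.

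Let $\sigma(t)=|\operatorname{Im}\arccos t|$. This function vanishes on $[-1,1]$ and is harmonic elsewhere. Let $\mathcal E$ be the filled ellipse $\{\sigma\le1/k\}$. Curvature zero corresponds to $t_0=-(\kappa+1)/(\kappa-1)$, and

$$\sigma(t_0)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac3{\sqrt\kappa}\le\frac1k.$$

For a polynomial $P$ of degree at most $k$, the Markov and Bernstein–Walsh inequalities state, in supremum norms, that

$$\|P'\|_{[-1,1]}\le k^2\|P\|_{[-1,1]},\qquad |P(t)|\le e^{k\sigma(t)}\|P\|_{[-1,1]}.$$

The first gives $\|P\|_{[-1,1]}\le\frac43\|P\|_I$. Consequently,

$$\|P\|_{\mathcal E}\le4\|P\|_I,\qquad\|P'\|_{\mathcal E}\le4k^2\|P\|_I.\tag{9}$$

**Lemma 3.** *Under the hypothesis of Lemma 2, for every $t\in\mathcal E$ each root of $\chi(\cdot,t)$ is within $8m\Theta$ of some $z_j(0)$.*

*Proof.* Let $z$ be farther than $8m\Theta$ from every $z_j(0)$. For $t\in I$,

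$$\left|\frac{\chi(z,t)}{\chi(z,0)}-1\right|=\left|\prod_{j=1}^m\Big(1+\frac{z_j(0)-z_j(t)}{z-z_j(0)}\Big)-1\right|\le e^{1/8}-1<\frac14.$$

By (9), the left side is less than one throughout $\mathcal E$. Hence $\chi(z,t)\ne0$ there. $\square$

### 4.1 Proof of Theorem 1

The spectral radius of $M$ is a continuous function of $t$. Away from finitely many points, it is locally a maximum of moduli of holomorphic functions. It is therefore subharmonic. It is at most $\rho$ on $[-1,1]$ by (5), and at most $\rho+8m\Theta$ on $\mathcal E$ by Lemma 3.

The maximum principle on $\mathcal E\setminus[-1,1]$ bounds it by $\rho+8m\Theta k\sigma(t)$. At $t_0$ it is at least one, by consistency. Thus

$$1-\rho\le\frac{24mk\Theta}{\sqrt\kappa}=24C_0m^2k^{7/2}\sqrt{\delta/\kappa}.\qquad\square$$

### 4.2 Two vectors and a constant determinant

Write $\chi(z,t)=z^2-\tau(t)z+b$, where $|b|<1$, and put $\psi(t)=\chi(1,t)$. Then $\psi(t_0)=0$. At $t=-1$, one root has modulus at most $\sqrt{|b|}$ and the other at most $\rho$, so

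$$|\psi(-1)|\ge\tfrac12(1-\rho)(1-|b|).\tag{10}$$

We claim that

$$\|\psi-\psi(0)\|_I\le Ck^5(1-|b|).\tag{11}$$

For $0\le b\le1/2$, this follows from $|\tau|\le2$. For $b<0$, the roots are real, have opposite signs, and have moduli in $[|b|,1]$. Thus $|\tau|\le1-|b|$.

For $b>1/2$, take $\delta=-\log b$. Then $\delta\le2(1-b)$ and $1-b\le\Theta$. Apply Lemma 3 to the root $1$ at $t_0$, and then use Lemma 2. After relabeling, $|1-z_1|\le17\Theta$ on $I$. Since $|z_1|>1/2$, the other root satisfies

$$|1-z_2|=\frac{|z_1-b|}{|z_1|}\le36\Theta.$$

Therefore $|\psi|=|1-z_1||1-z_2|\le612\Theta^2$ on $I$, which proves (11).

Now (9) and (11) give

$$|\psi(-1)|\le|t_0+1|\,\|\psi'\|_{\mathcal E}\le\frac{8Ck^7(1-|b|)}{\kappa-1}.$$

Together with (10), this proves (2). Heavy ball, with state $(x_t,x_{t-1})$, is consistent and has $\det M=\beta_0\cdots\beta_{k-1}$.

### 4.3 Zero initial velocity

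Suppose all $\eta_t\ne0$ and the rate $\rho$ holds for runs from rest in $\mathbb R^3$. Fix $\mu<\mu'<L'<L$, a function $f_2\in\mathcal F_{\mu',L'}$ on $\mathbb R^2$, and a state $Z$. Start heavy ball on $f_2$ at rest at the origin. Because the steps are nonzero, adding suitable vectors $e_1,e_2$ to the gradients at times $t_1=2k-2$ and $t_2=2k-1$ puts the method in state $Z$ at time $2k$. Call the resulting iterates $y_t$.

On the scalar objective $\lambda\xi^2/2$, the iterate $\xi_t$ from $\xi_{-1}=\xi_0=1$ is a polynomial in $\lambda$ of degree exactly $t$. Choose $\lambda\in(\mu',L')$ so that all $\xi_t$ are distinct and nonzero. They tend to zero, so $\xi_{t_1}$ and $\xi_{t_2}$ are isolated.

Take a smooth compactly supported $\phi$ that equals $\langle e_j,y\rangle$ near $(\xi_{t_j},0)$ and vanishes whenever $\xi$ is near zero or any other $\xi_t$. For small $\varepsilon>0$,

$$f(\xi,y)=\frac\lambda2\xi^2+\varepsilon^2f_2(y/\varepsilon)+\varepsilon\phi(\xi,y)$$

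belongs to $\mathcal F_{\mu,L}$, and its run from rest at $(1,0)$ is $(\xi_t,\varepsilon y_t)$. The method therefore has rate $\rho$ on $\mathcal F_{\mu',L'}$ from every state. Apply (2) and let $(\mu',L')\to(\mu,L)$. This completes the proof of Theorem 2. $\square$

## 5 A sharp bound for the gradient correction

We return to the variable $\lambda$ and prove Theorem 3. Write $\rho_n=1-c\sqrt{\mu_n}$ and $\chi_n(z,\lambda)=\det(zI-M_n(\lambda))$. For large $n$, the coefficient of each power of $z$ is a polynomial of degree at most $k$, bounded by $2^m$ on $[1/2,1]$. Hence the $\chi_n$ have bounded coefficients. Pass to a subsequence with limit $\chi$. Then $\chi(1,0)=0$, and all roots of $\chi(\cdot,\lambda)$ lie in the closed unit disk for $0<\lambda\le1$.

### 5.1 The roots near one

Consider the roots that tend to $1$ as $\lambda\to0$. Their logarithms split into cycles of convergent Puiseux series

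$$\sum_{j\ge1}\alpha_j\zeta^j\lambda^{j/p},\qquad\zeta^p=1.$$

For small $\lambda>0$, the $p$ members of a cycle have nonpositive real parts, and their sum is $O(\lambda)$. Each real part is therefore $O(\lambda)$. It follows that $\operatorname{Re}(\alpha_j\zeta^j)=0$ for every $j<p$ and every $\zeta$. This forces $\alpha_j=0$ unless $2j=p$, in which case $\alpha_j$ is imaginary. Every such root thus has the form

$$\log z=\pm\mathrm ia\sqrt\lambda-b\lambda+o(\lambda),\qquad a\ge0,$$

for small complex $\lambda$. Choose a cycle with the largest $a$.

We show that $a\ge c$. On a fixed small disk about $\lambda=0$, for large $n$, the roots of $\chi_n$ near $1$ are separated from the others. Let $G_n(\lambda)$ be the maximum of $\log|z|$ over these roots. As in Section 4.1, $G_n$ is subharmonic. It converges uniformly to the corresponding function for $\chi$, and $G_n(0)\ge0$.

Fix a small $r>0$. Write $\lambda=\mu_n-s^2$ on the half-disk $|s|\le r$, $\operatorname{Re}s\ge0$. For large $n$, the subharmonic function

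$$G_n(\mu_n-s^2)-\log\rho_n-a\operatorname{Re}s$$

is at most $Cr^2$ on the arc, with $C$ independent of $r$. On the diameter it is nonpositive, by (5). The harmonic measure of the arc at a real point $s$ is $(4/\pi)\arctan(s/r)$. Evaluating at $s=\sqrt{\mu_n}$ gives

$$(c-a)\sqrt{\mu_n}\le\frac4\pi Cr\sqrt{\mu_n}.$$

Letting $r\to0$ proves $a\ge c$.

### 5.2 The damping coefficient

Stability gives $\operatorname{Re}b\ge0$. Put $\theta=2\pi/q$ and $\omega=e^{\mathrm i\theta}$. For large $q$, Rouché's theorem on $|s-\theta/a|\le\theta/(2a)$ gives a solution of $\log z(s^2)=\mathrm i\theta$. It satisfies

$$s=\frac\theta a-\frac{\mathrm ib\theta^2}{a^3}+o(\theta^2).$$

For $\lambda=s^2$ we thus have $\chi(\omega,\lambda)=0$ and

$$\left|\arg\frac\lambda{1-\lambda}\right|=\frac{4\pi\operatorname{Re}b}{a^2q}+o(1/q).$$

If $\operatorname{Re}b<a^2/(4k)$, this is strictly less than $\pi/(kq+1)$ for large $q$. Fix such a $q$ with $\chi(\omega,0)\ne0$. By Hurwitz's theorem, $\chi_n(\omega,\cdot)$ has zeros tending to $\lambda$. They contradict Lemma 1 for large $n$. This proves (3).

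For sharpness, the triple momentum method [6] has rate $1-\sqrt\mu$ when $L=1$. Its step, momentum and look-ahead coefficients tend to $2$, $1$ and $1/2$. Its limit polynomial is

$$z^2-(2-3\lambda)z+1-\lambda,$$

so $a^2=2$ and $b=1/2$. Grouping $k$ steps into a period gives $a^2=2k^2$ and $b=k/2=a^2/(4k)$. Theorem 3 follows. $\square$

*Proof of Corollary 1.* Normalize $L=1$, and suppose $1-\rho\ge c\sqrt\mu$ along a sequence $\mu\to0$. Pass to a subsequence with $h\to h_0$. In the variables $(x,h\dot x)$, the coefficients are continuous in $(h^2,\gamma h)$, so the limit is the same integrator applied to $\ddot x+\lambda x=0$. Exactly two of its roots tend to one. Order two makes them $\exp(\pm\mathrm ih_0\sqrt\lambda+O(\lambda^{3/2}))$. Thus $b=0$, contradicting (3). $\square$

## 6 The criterion and proof of Theorem 4

Normalize $L=1$. The function $\Gamma$ has period one and slope one, with a downward jump of size $w_i$ at each point of $c_i+\mathbb Z$. Its mean is $\bar\Gamma=U+\sum_iw_ic_i-1$. Write $y_{n,i}$ and $g_{n,i}$ for the queries and gradients in period $n$.

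### 6.1 Polygonal cycles when $\Gamma_*<0$

Suppose $1-\rho\ge c\sqrt\mu$ along a sequence $\mu\to0$. Storing the stage gradients makes (4) a consistent method of fixed size and adds only zero eigenvalues. Its matrix on $(x,v)$ has eigenvalues $1,\beta$ at $\lambda=0$, and

$$\det(I-M)=\eta\big(\beta+(1-\beta)U\big)\lambda+O(\lambda^2),\qquad\det M=\beta(1-\eta\bar\Gamma\lambda)+O(\lambda^2).$$

By Theorem 3, along a subsequence, $\beta\to1$ and $\eta\to a^2>0$, and moreover $\bar\Gamma>0$. Since $\Gamma_*<0$, we can choose $s_1,s_2\notin\bigcup_i(c_i+\mathbb Z)$ and $\alpha_1,\alpha_2>0$ with

$$\alpha_1+\alpha_2=1,\qquad\alpha_1\Gamma(s_1)+\alpha_2\Gamma(s_2)=0.$$

Let $\theta=2\pi/q$ and $\omega=e^{\mathrm i\theta}$. Let $P_j\subset\mathbb C$ be the convex polygon with vertices $e^{\mathrm i\theta(\ell+s_j+1/2)}$, $\ell\in\mathbb Z$, and define

$$f_0(y)=\sum_{j=1}^2\alpha_j\max_{p\in P_j}\{\langle p,y\rangle-|p|^2\}.$$

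This function is convex, $\frac12$-smooth and minimized at zero. The $j$th maximum is attained at the vertex $p$ with index $\ell$ whenever $y-2p$ lies in the sector between the angles $\theta(\ell+s_j)$ and $\theta(\ell+s_j+1)$.

First take $\beta=1$ and $\eta=a^2$, and prescribe

$$g_{n,i}=\sum_{j=1}^2\alpha_je^{\mathrm i\theta(n+\lfloor c_i-s_j\rfloor+s_j+1/2)}.\tag{12}$$

The choice of $\alpha_j$ gives

$$\hat w:=\sum_iw_ig_{0,i}=1+\mathrm i\theta(1-U)+O(\theta^2),\qquad\hat u:=\sum_iu_ig_{0,i}=U+O(\theta).$$

Recursion (4) has the solution $(x_n,v_n)=\omega^n(x_0,v_0)$, where

$$v_0=-\frac{\eta\hat w}{\omega-1},\qquad x_0=\frac{v_0-\eta\hat u}{\omega-1}.$$

Its queries are

$$y_{n,i}=-\frac{\eta\omega^n}{(\omega-1)^2}\big[1+\mathrm i\theta(1+c_i)+O(\theta^2)\big]=\frac\eta{\theta^2}e^{\mathrm i\theta(n+c_i)}\big(1+O(\theta^2)\big).$$

Each lies in the required sectors, at distance of order $1/\theta$ from their boundaries. Fix $q$ large. Then $\nabla f_0$ is constant near every query, with the value (12).

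Now use the actual parameters and $f=f_0+\mu|y|^2/2\in\mathcal F_{\mu,1}$. With the values (12) prescribed for $\nabla f_0$, the recursion is linear with forcing proportional to $\omega^n$. Since $\omega$ is not an eigenvalue at $(\eta,\beta,\mu)=(a^2,1,0)$, the solution proportional to $\omega^n$ exists and depends continuously on the parameters near that point. For small $\mu$, its queries stay in the neighborhoods just found. It is therefore a nonzero periodic run on $f$, a contradiction.

### 6.2 An energy estimate when $\Gamma_*>0$

Let $f(0)=0$, $\gamma=\sqrt{\eta\mu}\le\sqrt\eta$ and $\beta=1-\gamma$. From here on, constants depend only on the tableau, and $\eta$ is sufficiently small. Put

$$E_n=f(x_n)+\frac{\|v_n\|^2}{2\eta},\qquad G_n=\sum_iw_ig_{n,i}.$$

Smoothness and $\|\nabla f\|^2\le2f$ give

$$\|g_{n,i}\|^2\le CE_n,\qquad|f(y_{n,i})-f(x_n)|+|E_{n+1}-E_n|\le C\sqrt\eta\,E_n.\tag{13}$$

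The velocity update gives the identity

$$\langle G_n,v_n\rangle=\frac{\|v_n\|^2-\beta^{-2}\|v_{n+1}\|^2}{2\eta}+\frac\eta2\|G_n\|^2.\tag{14}$$

Assign the *time* $n+c_i$ to the query $y_{n,i}$. The infimum $\Gamma_*$ is a right limit $\Gamma(s_*+)$ at some $s_*\in\{c_1,\dots,c_k\}$. Let $\ell_i$ be the integer with $c_i-\ell_i\in(s_*,s_*+1]$, so that

$$\Gamma_*=U-\frac12+s_*+\sum_iw_i\ell_i.\tag{15}$$

Call $[n+s_*,n+s_*+1]$ window $n$. Its queries belong to periods $n'$ with $|n'-n|<J$, for a constant integer $J$. For $n\ge J$, write $g_n=g_{n,1}$, let $\Delta_n$ be the diameter of the set of gradients from periods $n-J,\dots,n+J$, and put

$$\epsilon_n=\gamma\|v_n\|+\eta\Delta_n+\gamma\eta\|g_n\|,\qquad\mathcal R_n=(\|g_n\|+\Delta_n)\epsilon_n.$$

For $|n'-n|<J$, and for queries $y,y'$ in the window with times $\tau,\tau'$, unrolling (4) gives

$$\begin{aligned}
v_{n'}&=v_n-(n'-n)\eta g_n+O(\epsilon_n),\\
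y-y'&=(\tau-\tau')v_n+O(\eta\|g_n\|+\epsilon_n),\\
y_{n'+1,i}-y_{n',i}&=v_n-(U+c_i+n'-n)\eta g_n+O(\epsilon_n).
\end{aligned}\tag{16}$$

Let $\tau_0<\dots<\tau_r=\tau_0+1$ be the distinct query times in the window. Let $W_p$ be the total weight $w_i$ at time $\tau_p$, and set

$$d_p=\tau_{p+1}-\tau_p,\qquad H_p=\Gamma(\tau_p+)-\Gamma_*\ge0.$$

Then

$$H_0=H_r=0,\qquad H_{p+1}=H_p+d_p-W_{p+1}.\tag{17}$$

Several queries may share a time. To average over them, choose independently a query $Y_p$ at each time $\tau_p$, with probabilities proportional to the weights, or uniformly if $W_p=0$. Write $V_p=\nabla f(Y_p)$. Smooth convexity and monotonicity of the gradient give

$$f(Y_{p+1})-f(Y_p)+\frac12\|V_{p+1}-V_p\|^2\le\Big\langle V_{p+1}+\frac{H_p}{d_p}(V_{p+1}-V_p),\,Y_{p+1}-Y_p\Big\rangle.$$

Take expectations and sum over $p$. Split each $Y_{p+1}-Y_p$ into $d_pv_n$ and a remainder. By (17) and (16), the first parts contribute

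$$\sum_{p=1}^rW_p\langle\mathbb EV_p,v_n\rangle=\sum_iw_i\langle g_{n-\ell_i,i},v_{n-\ell_i}\rangle-\eta\|g_n\|^2\sum_iw_i\ell_i+O(\mathcal R_n).$$

By (16), the remainders contribute

$$\langle g_n,\mathbb EY_r-\mathbb EY_0-v_n\rangle+O(\mathcal R_n)=-\eta(U+s_*)\|g_n\|^2+O(\mathcal R_n).$$

Write $D_n=\sum_p\mathbb E\|V_{p+1}-V_p\|^2$, and sum over $J\le n<N$. The function values telescope. After shifting each index by $\ell_i$, we may use (14). By (15), the coefficient of $\eta\|g_n\|^2$ is $-\Gamma_*$. Estimating the boundary terms by (13), we obtain

$$\frac12E_N+\sum_n\Big(\frac\gamma\eta\|v_n\|^2+\eta\Gamma_*\|g_n\|^2+\frac12D_n\Big)\le CE_0+C\sum_n\mathcal R_n.\tag{18}$$

It remains to absorb the errors. Gradients at a common time differ by $O(\eta\|g_n\|+\epsilon_n)$, by (16) and smoothness. Differences between consecutive times are controlled by $D_n$. Chaining through boundedly many windows gives

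$$\sum_n\Delta_n^2\le C\sum_n\big(D_n+\eta^2\|g_n\|^2+\gamma^2\|v_n\|^2\big)+C(E_0+E_N).$$

For any $\varepsilon>0$, Young's inequality gives

$$\mathcal R_n\le\varepsilon\frac\gamma\eta\|v_n\|^2+(\varepsilon+C_\varepsilon\gamma)\eta\|g_n\|^2+C_\varepsilon\eta\Delta_n^2.$$

Choose first $\varepsilon$ and then $\eta_0$ small. Since $\Gamma_*>0$, the errors in (18) are absorbed. Using $\|g_{n,i}\|\le\|g_n\|+\Delta_n$, and (13) for the first $J$ periods, we conclude that

$$\sup_NE_N+\sum_{n\ge0}\Big(\frac\gamma\eta\|v_n\|^2+\eta\sum_i\|g_{n,i}\|^2\Big)\le CE_0.\tag{19}$$

### 6.3 The accelerated rate

Put $z_n=x_n+v_n/\gamma$. Then

$$z_{n+1}-z_n=-\frac{\beta\eta}\gamma G_n-\eta\sum_iu_ig_{n,i}.$$

Convexity and smoothness give

$$\langle g_{n,i},x_n\rangle\ge f(x_n)-\frac12\|x_n-y_{n,i}\|^2,$$

which we average with the nonnegative weights $w_i$. Strong convexity gives $\gamma\|x_n\|\le\sqrt{2\eta f(x_n)}$. Expanding $\|z_{n+1}\|^2$ and applying Young's inequality therefore yields

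$$\frac\gamma{2\eta}\big(\|z_{n+1}\|^2-\|z_n\|^2\big)\le-\frac12f(x_n)-\frac\beta\gamma\langle G_n,v_n\rangle+\frac C\gamma\Big(\frac\gamma\eta\|v_n\|^2+\eta\sum_i\|g_{n,i}\|^2\Big).$$

By (14) and (19), $-\sum_{n<N}\langle G_n,v_n\rangle\le CE_0$. Also $(\gamma/\eta)\|z_0\|^2\le CE_0/\gamma$. Summing and using (19) once more gives

$$\sum_{n\ge0}E_n\le\frac C\gamma E_0.$$

The same bound applies from every starting period. Hence the tails $S_N=\sum_{n\ge N}E_n$ satisfy $S_{N+1}\le(1-\gamma/C)S_N$. Since $E_n\ge\mu\|x_n\|^2/2+\|v_n\|^2/(2\eta)$, the method has rate $1-\gamma/(2C)$. Theorem 4 follows. $\square$
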